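\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\A}{\mathcal A}
\setlist[enumerate]{label=\textnormal{(\roman*)}}

\title{Infinitely many corners in the Blaschke--Santal\'o diagram for the area, the diameter, and the Cheeger constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the Blaschke--Santal\'o diagram of the area, the diameter, and the Cheeger constant of planar convex bodies has a piecewise smooth boundary, and we show that it does not. Starting from the disc, the upper boundary consists of a segment and then of an explicit analytic arc, both realized by bodies of constant width. Infinitely many corners accumulate at the end of this arc. Between two consecutive corners the extremal body is unique and its inner Cheeger set is a polygon, whose number of sides changes by one at each corner.
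\end{abstract}

\section{Introduction and main results}

Let $K\subset\mathbb R^2$ be a convex body, with area $|K|$, perimeter $P(K)$ and diameter $D(K)$. Its Cheeger constant is
\[
h(K):=\inf\left\{\frac{P(C)}{|C|}:\ C\subset K,\ |C|>0\right\}.
\]
Let $B$ be the closed unit disc and $K_{-r}:=\{z:z+rB\subset K\}$. Kawohl and Lachand-Robert \cite{KL} proved that $r=1/h(K)$ is the only positive solution of
\begin{equation}\label{eq:KL}
|K_{-r}|=\pi r^2,
\end{equation}
and that the infimum is attained only by $K_{-r}+rB$. This set is the \emph{Cheeger set} of $K$, and $K_{-r}$ is the \emph{inner Cheeger set}.

The inequalities linking $h$ to two other quantities are encoded in a Blaschke--Santal\'o diagram. Several such diagrams were determined by Ftouhi \cite{Ft1,Ft2} and by Ftouhi, Masiello and Paoli \cite{FMP}. The maximizers of $h$ are also known under a constant width or a minimal width constraint, see \cite{HL,FLS,Bo}. The triplet formed by the area, the diameter and $h$ is listed in \cite{FMP} among those for which no part of the boundary could be identified. Fattah \cite{Fa} recently proved that its diagram is the region between two continuous graphs. In the plane the upper one is the graph of
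\[
g(x):=\max\{h(K):\ |K|=1,\ D(K)=x\},\qquad x\ge d_0:=2/\sqrt\pi,
\]
and $g$ is continuous and strictly increasing \cite[Theorem 1.2]{Fa}.

In this paper we ask how much better than continuous $g$ is: \emph{is it piecewise smooth?} The closest solved problem suggests a positive answer. When $h$ is replaced by the inverse of the inradius, Delyon, Henrot and Privat \cite{DHP} found just two analytic pieces, realized by smoothed nonagons and by symmetric slices of a disc. For the Cheeger constant the answer turns out to be negative.

We first compute $g$ up to the point where smoothness is lost. For $0<\sigma\le1$, set
\begin{gather*}
\beta(\sigma):=\arctan\frac{\sqrt3\,\sigma}{2+\sigma},\qquad
R(\sigma):=\frac{3(1+\sigma)^2}{\pi\sigma^2}\bigl(\beta(\sigma)-\sigma\beta'(\sigma)\bigr),\\
E(r,\sigma):=\pi+\frac{2\pi r^2}{1+\sigma}-6(1-r)^2\,\frac{\beta(\sigma)}{\sigma}.
\end{gather*}
By Lemma \ref{lem:R} below, the equation $R(\sigma)=r^2/(1-r)^2$ defines an increasing bijection $r\mapsto\sigma(r)$ from an interval $(r_0,r_1]$ onto $(0,1]$. Let $r_2$ be the solution of $\sigma(r)^2=1-r$, and let $x_i:=2E(r_i,\sigma(r_i))^{-1/2}$ for $i=1,2$. Numerically,
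\[
r_0\approx0.391,\quad r_2\approx0.476,\quad r_1\approx0.486,\qquad d_0\approx1.128,\quad x_1\approx1.144,\quad x_2\approx1.157.
\]
For $r_2\le r\le r_1$, put $s=(1-r)/\sigma(r)$. Let $K_r$ be the body of constant width $2$ whose radius of curvature, as a function of the normal angle, equals $1+s$ on the three arcs of length $2\beta(\sigma(r))$ centered at $0$ and $\pm2\pi/3$, equals $1-s$ on the opposite arcs, and equals $1$ elsewhere.

\begin{theorem}[The constant width part of the upper boundary]\label{thm:width}
The following assertions hold.
\begin{enumerate}
\item One has $g(x)=\pi x$ if and only if $d_0\le x\le x_1$. The maximizers are then the bodies of area $1$ and constant width $x$ that coincide with their Cheeger set.
\item The graph of $g$ over $[x_1,x_2]$ is the curve
\[
x=\frac{2}{\sqrt{E(r,\sigma(r))}},\qquad g(x)=\frac{\sqrt{E(r,\sigma(r))}}{r},\qquad r_2\le r\le r_1.
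\]
Up to isometries, the only maximizer is $\frac x2K_r$.
\item For $x>x_2$, no maximizer has constant width.
\end{enumerate}
\end{theorem}

Assertion (i) follows quickly from classical facts, and the substance of the theorem lies in (ii) and (iii). Our main result describes what happens to the right of $x_2$.

\begin{theorem}[Accumulation of corners]\label{thm:corners}
There exist constants $c_1,c_2>0$, an integer $N_0$ and a strictly decreasing sequence $(\bar x_N)_{N\ge N_0}$, with $\bar x_N-x_2\sim c_1N^{-2}$, such that the following holds for every $N>N_0$.
\begin{enumerate}
\item For $x\in(\bar x_N,\bar x_{N-1})$, the maximizer is unique up to isometries. Its inner Cheeger set is a polygon with exactly $N$ sides, and its boundary consists of $N$ segments and $2N$ circular arcs of radius $x/2$.
\item The restriction of $g$ to $[\bar x_N,\bar x_{N-1}]$ is real analytic.
\item The function $g$ is not differentiable at $\bar x_N$, and $g'_+(\bar x_N)-g'_-(\bar x_N)\sim c_2N^{-3}$ as $N\to\infty$.
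\end{enumerate}
\end{theorem}

Thus every large number of sides occurs, and the threefold symmetry of $K_r$ is lost whenever $N$ is not a multiple of $3$. We do not estimate $N_0$, and we do not identify the maximizers for $x>\bar x_{N_0}$.

The nearest phenomenon we know is due to Bianchini and Henrot \cite{BH}. They minimize $\lambda|K|-P(K)$ among convex sets lying between two concentric discs, and find inscribed polygons whose number of sides blows up as they approach the outer disc. Here the accumulation occurs at the noncircular body $K_{r_2}$, which is itself an unknown of the problem. Our proofs also use the splitting of the support function into even and odd parts, familiar from the Blaschke--Lebesgue problem (see \cite{Ha}), Chakerian's hexagon argument \cite{Ch}, and perturbations of the kind used in \cite{LN,BH}.

Section \ref{sec:lemmas} reformulates the problem in terms of mixed areas and gathers the tools. Theorem \ref{thm:width} is proved in Section \ref{sec:width}, and Theorem \ref{thm:corners} in Section \ref{sec:corners}.

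\section{Notations and preliminary lemmas}\label{sec:lemmas}

\subsection{Support functions and mixed areas}

The standard facts recalled here can be found in \cite{Sc}. Functions on the circle are Lipschitz functions of the angle $\theta$. \emph{Even} and \emph{odd} refer to the antipodal map, and \emph{linear} means of the form $z\cdot e_\theta$, where $e_\theta=(\cos\theta,\sin\theta)$. We write $p_K$ for the support function of $K$ and $S_K=p_K''+p_K$ for its length measure. Set
\[
V(u,v):=\frac12\int_0^{2\pi}(uv-u'v')\,d\theta,\qquad V(u):=V(u,u).
\]
In the arguments of $V$ we write $K$ for $p_K$. Then $V(K)=|K|$ and $V(u,K)=\frac12\int u\,dS_K$, and $V(K,L)$ is the mixed area. Even and odd functions are orthogonal for $V$. By Wirtinger's inequality, $V$ is negative definite, modulo linear functions, on functions of mean zero. Consequently,
\begin{equation}\label{eq:lorentz}
V(u)>0,\ V(u,v)=0\quad\Longrightarrow\quad V(v)\le0,\ \text{with equality only if $v$ is linear.}
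\end{equation}
The Wulff shape of $u$ is $[u]:=\{z:\ z\cdot e_\theta\le u(\theta)\text{ for all }\theta\}$. If it has interior points, then $p_{[u]}=u$ on the support of $S_{[u]}$. In particular this applies to $K\ominus L:=\{z:z+L\subset K\}=[p_K-p_L]$.

\begin{lemma}\label{lem:wulff}
If $\int u>0$ and $V(u)>0$, then $|[u]|\ge V(u)$, with equality only if $u=p_{[u]}$.
\end{lemma}

\begin{proof}
Let $Z$ be a compact convex set with more than one point. If $V(u,Z)\le0$, then $V(u,Z+tB)=0$ for some $t\ge0$, contradicting \eqref{eq:lorentz}. By Minkowski's existence theorem, $u$ therefore has positive integral against every nonzero positive measure with barycenter $0$. By separation, $u$ becomes positive after adding a linear function, so $K=[u]$ has interior points. The function $v=u-p_K\ge0$ satisfies $V(v,K)=0$. Hence $V(u)=|K|+V(v)\le|K|$. Equality forces $v$ to be linear, hence zero.
\end{proof}

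Set $\Phi(Q):=P(Q)+2\sqrt{\pi|Q|}$. The case $Q=K$ of the next lemma is an inequality of Ftouhi \cite{Ft2}.

\begin{lemma}\label{lem:dual}
For all convex bodies $K,Q$ we have $\Phi(Q)\le2h(K)V(K,Q)$. Equality holds if $Q$ is homothetic to the inner Cheeger set of $K$.
\end{lemma}

\begin{proof}
Let $r=1/h(K)$ and $L=K_{-r}$. By the inclusion $L+rB\subset K$, Minkowski's inequality and \eqref{eq:KL},
\[
2V(K,Q)\ge rP(Q)+2V(L,Q)\ge r\Phi(Q).
\]
Both inequalities are equalities for $Q=L$, since $p_K=p_L+r$ on the support of $S_L$.
\end{proof}

\subsection{Reformulation of the problem}

For $0<r\le1/2$, define
\[
\A(r):=\max\{|K|:\ D(K)\le2,\ h(K)\ge1/r\},
\]
and call the bodies attaining this maximum \emph{optimal}. The map $x\mapsto r=2/(xg(x))$ is a decreasing homeomorphism from $[d_0,\infty)$ onto $(0,1/2]$. For corresponding values,
\begin{equation}\label{eq:dictionary}
\A(r)=\frac4{x^2},\qquad g(x)=\frac2{xr},
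\end{equation}
and the optimal bodies are the maximizers for $g(x)$ dilated by $2/x$. Indeed, these dilates are admissible and have area $4/x^2$. Conversely, if $K$ is admissible and $|K|\ge4/x^2$, then
\[
g(x)\ge g\bigl(D(K)/\sqrt{|K|}\bigr)\ge\sqrt{|K|}\,h(K)\ge\frac{2}{xr}=g(x),
\]
so that $|K|=4/x^2$, $h(K)=1/r$ and $D(K)=2$.

For a convex body $Q$ and an even function $m$, set
\[
q_Q:=p_Q-p_{-Q},\qquad \Delta(Q):=-V(q_Q)=2V(Q,-Q)-2|Q|,\qquad \delta(m,Q):=2V(m,Q)-r\Phi(Q).
\]
When $\Delta(Q)>0$, let $F(m,Q):=V(m)-\delta(m,Q)^2/\Delta(Q)$. This quantity is invariant under dilations of $Q$.

\begin{lemma}[Elimination of the odd part]\label{lem:odd}
\leavevmode
\begin{enumerate}
\item If $m$ is even, $0<m\le1$, $\Delta(Q)>0$ and $d\ge\delta(m,Q)$, then $V(m)-d^2/\Delta(Q)\le\A(r)$.
\item Let $K$ be optimal, $M=\frac12(K-K)$ and $L=K_{-r}$. If $\Delta(L)>0$, then $F(p_M,L)=\A(r)$ and, up to a linear function,
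\[
p_K=p_M+\frac{\delta(p_M,L)}{\Delta(L)}\,q_L.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $u=m+d\,q_Q/\Delta(Q)$ satisfies $V(u)=V(m)-d^2/\Delta(Q)$, which we may assume to be positive. By Lemma \ref{lem:wulff}, $|[u]|\ge V(u)$. All the widths of $[u]$ are at most $2$. Finally,
\[
2V([u],Q)\le2V(u,Q)=2V(m,Q)-d\le r\Phi(Q),
\]
so $h([u])\ge1/r$ by Lemma \ref{lem:dual}.

(ii) We have $M\subset B$ and $p_K=p_M+v$ with $v$ odd. The equality case of Lemma \ref{lem:dual} reads $\delta(p_M,L)=-V(v,q_L)$. The Cauchy--Schwarz inequality for $-V$ gives $|K|=|M|+V(v)\le F(p_M,L)$. By (i) this is an equality, which determines $v$ modulo linear functions.
\end{proof}

\subsection{Three geometric estimates}

\begin{lemma}\label{lem:erosion}
Let $M\subset B$ be a convex body such that $M_{-r}$ has interior points. Then
\[
\pi(1-r)^2-|M_{-r}|\le\sqrt{1-r}\,(\pi-|M|),
\]
with equality only if $M=B$.
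\end{lemma}

\begin{proof}
For $1-r\le\rho\le1$, let $X=M_{-(1-\rho)}\subset\rho B$, $d=\rho-p_X$ and $e(\rho)=\pi\rho^2-|X|$. Then $e'(\rho)=2\pi\rho-P(X)=\int d$. The boundary points of $X$ satisfy $p_X^2+(p_X')^2\le\rho^2$, that is, $(d')^2\le2\rho d-d^2$. Therefore
\[
e(\rho)=\rho\int d+\frac12\int\bigl((d')^2-d^2\bigr)\le2\rho\,e'(\rho)-\int d^2.
\]
Hence $e(\rho)/\sqrt\rho$ is nondecreasing, and strictly increasing unless $M=B$.
\end{proof}

From now on, a \emph{hexagon} is a linear image of a regular hexagon centered at $0$. The next lemma is Chakerian's argument \cite{Ch} for the Blaschke--Lebesgue theorem in normed planes. We recall it because we shall need the intermediate inequalities.

\begin{lemma}\label{lem:chakerian}
Let $Q$ be a convex body and $W=Q-Q$. There exist a hexagon $H$ inscribed in $W$ and a polygon $G=-G$, bounded by supporting lines of $W$ at the vertices of $H$, such that $\frac12G$ contains a translate of $Q$ and
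\[
V(Q,-Q)\le V(Q,\tfrac12G)\le\tfrac14|G|\le\tfrac13|H|.
\]
\end{lemma}

\begin{proof}
By approximation we may assume that $Q$ is smooth with positive curvature. Each $v_1\in\partial W$ belongs to a unique positively oriented triple $v_1,v_2,v_3\in\partial W$ with sum $0$, which depends continuously on $v_1$. The outer normals $n_j$ at $v_j$ satisfy $\sum\mu_jn_j=0$ for unique $\mu_j>0$ with sum $1$. The quantity $\sum\mu_jq_Q(n_j)$ changes sign when $v_1$ is replaced by $-v_1$, so it vanishes for some $v_1$. After a translation of $Q$, we then have $p_Q(\pm n_j)=\frac12p_W(n_j)$ for all $j$.

Let $H$ have vertices $\pm v_j$, and let $G=\bigcap_j\{|z\cdot n_j|\le p_W(n_j)\}$. Then $\pm Q\subset\frac12G$, which gives the first two inequalities. Since the $\pm v_j$ lie on $\partial G$, the interior of $G$ contains no nonzero point of $\mathbb Zv_1+\mathbb Zv_2$. This lattice has determinant $|H|/3$, and Minkowski's lattice point theorem gives the last inequality.
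\end{proof}

\begin{lemma}\label{lem:hexagon}
Let $H_0$ be a regular hexagon in the interior of $sB$, and let $H$ be a hexagon of the same area. Then $|sB\ominus H|\le|sB\ominus H_0|$, with equality only if $H$ is regular.
\end{lemma}

\begin{proof}
By compactness, it suffices to show that a maximizing hexagon $H$ is regular. Fix a vertex $v$, and let $H^\tau$ be the image of $H$ under the shear $z\mapsto z+\tau\det(v,z)v$. For some $\tau_0$, the hexagon $H^{\tau_0}$ is symmetric about the line $v^\perp$, and then $H^{2\tau_0}$ is the mirror image of $H$.

Suppose that $\tau_0\ne0$. The set $\{(z,\tau):z+H^\tau\subset sB\}$ is convex. By maximality and the equality case of the Brunn--Minkowski inequality, its sections $sB\ominus H^\tau$ are translates of each other for $\tau$ between $0$ and $2\tau_0$. Being symmetric about $0$, they coincide. They are bounded by circular arcs centered at vertices of $H^\tau$, and only the vertices $\pm v$ stay fixed. Hence $sB\ominus H=(sB+v)\cap(sB-v)$.

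This can happen for at most one of the three main diagonals of $H$. For each of the two others $\tau_0=0$, which means that the remaining two diagonals have equal length. So all three have equal length, and $H$ is regular.
\end{proof}

\subsection{A family of competitors}

Let $\kappa(\varphi):=\varphi-\sin\varphi\cos\varphi$ be the area of a cap of $B$ of half-angle $\varphi$. Consider a convex body $Q$ and a triangle $T\subset Q$ with $2|T|>|Q|$. Mark at most countably many edges of $Q$, of lengths $l_i=2\sin\varphi_i$ with $0<\varphi_i\le\pi/6$, and set
\begin{gather*}
\tilde\Delta:=4|T|-2|Q|,\qquad \tilde\delta:=(1-r)P(Q)-\sum_il_i(1-\cos\varphi_i)-2r\sqrt{\pi|Q|},\\
\tilde F:=\pi-2\sum_i\kappa(\varphi_i)-\tilde\delta^2/\tilde\Delta.
\end{gather*}
Then
\begin{equation}\label{eq:competitor}
\tilde F\le\A(r).
\end{equation}
To see this, remove from $B$, for each $i$, the two caps of half-angle $\varphi_i$ whose chords are parallel to the $i$th marked edge. The resulting body $M$ satisfies $|M|\ge\pi-2\sum\kappa(\varphi_i)$ and $\delta(p_M,Q)\le\tilde\delta$. Moreover $\Delta(Q)\ge\tilde\Delta$, because $V(Q,-Q)\ge V(T,-T)=2|T|$. It remains to apply Lemma \ref{lem:odd}(i).

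A \emph{model} is a marked body constructed as follows. On the sides $a_1,a_2,a_3$ of a triangle $T$, erect outward circular arcs of radii $s_j$ and half-angles $\beta_j=\arcsin(a_j/2s_j)$. Then replace some nonoverlapping short subarcs, of half-angles $\gamma_i$, by their chords, and mark these chords. We only use parameters close to a configuration in which the $a_j$ are equal, the $s_j$ are equal and $\beta_j<\pi/6$. The resulting set $Q$ is then convex and $2|T|>|Q|$.

To a chord of half-angle $\gamma$ in an arc of radius $s$, and to $\sigma>0$, we associate
\[
w(\gamma):=4\sin\varphi\,(1-\cos\varphi)-2\kappa(\varphi)+4(1-r)s(\gamma-\sin\gamma)-2\sigma s^2\kappa(\gamma),\qquad \sin\varphi=s\sin\gamma.
\]
This function is odd and analytic in $\gamma$, and $w(\gamma)=w_3\gamma^3-w_5\gamma^5+O(\gamma^7)$ with
\begin{equation}\label{eq:w}
w_3=\frac{2s}3\bigl(s^2-2\sigma s+1-r\bigr),\qquad
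w_5=\frac{s^3}3-\frac{s^5}{10}+\frac{(1-r)s}{30}-\frac{4\sigma s^2}{15}.
\end{equation}
For a model $Q$, define
\[
\Theta:=\pi+\frac{2\pi r^2}{1+\sigma}+(4+2\sigma)|T|+\sum_{j=1}^3\bigl(2\sigma s_j^2\kappa(\beta_j)-4(1-r)s_j\beta_j\bigr)+\sum_iw(\gamma_i).
\]
Each chord lowers the area of $Q$ by $s^2\kappa(\gamma)$ and its perimeter by $2s(\gamma-\sin\gamma)$. Expanding the squares, we thus obtain the identity
\begin{equation}\label{eq:identity}
\tilde F=\Theta-\frac{2}{1+\sigma}\Bigl((1+\sigma)\sqrt{|Q|}-r\sqrt\pi\Bigr)^2-\frac{(\tilde\delta-\tilde\Delta)^2}{\tilde\Delta}.
\end{equation}
We say that $(Q,\sigma)$ is \emph{normalized} if both squares vanish. Suppose that this is the case, and that we remove and insert finitely many chords while keeping $T$ and the $s_j$ fixed. By \eqref{eq:identity}, $\tilde F$ changes by
\begin{equation}\label{eq:change}
\sum_{\rm new}w(\gamma)-\sum_{\rm old}w(\gamma)+O\Bigl(\Bigl(\sum_{\rm old,\,new}\gamma^3\Bigr)^2\Bigr),
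\end{equation}
locally uniformly in the parameters.

\begin{lemma}\label{lem:R}
We have $R'>0$ on $(0,1]$, $R(0^+)=3\sqrt3/(4\pi)$ and $R(1)=2(\pi-\sqrt3)/\pi$. For $r_0<r<r_1$, we have $\sigma'(r)>0$, and $\partial_\sigma E=0<\partial_\sigma^2E$ at $(r,\sigma(r))$.
\end{lemma}

\begin{proof}
Since $\beta'(t)=\frac{\sqrt3}2(1+t+t^2)^{-1}$, the function
\[
\psi(t):=-(1+t)^3\beta''(t)=\frac{\sqrt3}2\left(\frac{(1+t)^2}{1+t+t^2}\right)^2\frac{1+2t}{1+t}
\]
is strictly increasing on $[0,1]$. Moreover,
\[
\beta(\sigma)-\sigma\beta'(\sigma)=\int_0^\sigma\frac{t\,\psi(t)}{(1+t)^3}\,dt,\qquad\int_0^\sigma\frac{t\,dt}{(1+t)^3}=\frac{\sigma^2}{2(1+\sigma)^2}.
\]
So $\frac{2\pi}3R(\sigma)$ is a weighted mean of $\psi$ over $[0,\sigma]$, and $R'>0$. The endpoint values are computed directly. Finally, $\partial_\sigma E=2\pi(1+\sigma)^{-2}\bigl((1-r)^2R(\sigma)-r^2\bigr)$.
\end{proof}

\begin{lemma}\label{lem:critical}
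Regard $\Theta$ as a function of the seven variables $\sigma,a_j,s_j$, with finitely many chords and fixed ratios $\gamma_i/\beta_j$.
\begin{enumerate}
\item At a critical point, $(Q,\sigma)$ is normalized and $\Theta\le\A(r)$.
\item Suppose that there are no chords, and fix $\sigma\in(0,1)$. Let $s=(1-r)/\sigma$. Then $s_j=s$, $a_j=2s\sin\beta(\sigma)$ is a nondegenerate critical point with respect to the six variables $a_j,s_j$, and the critical value is $E(r,\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\partial_\sigma\Theta=2|Q|-2\pi r^2/(1+\sigma)^2$, so the first square in \eqref{eq:identity} vanishes. Hence $\pi-2\sum\kappa(\varphi_i)+\tilde\Delta-2\tilde\delta$ is stationary under dilations of $Q$. Its partial derivative in $\varphi_i$ is $-4\sin^2\varphi_i+2l_i\sin\varphi_i=0$, so its derivative under dilations is $2\tilde\Delta-2\tilde\delta$. The second square therefore vanishes too, and \eqref{eq:competitor} applies.

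(ii) We have $\partial_{s_j}\Theta=4(\sigma s_j-1+r)(\beta_j-\tan\beta_j)$. At $s_j=s$ this vanishes together with its derivatives in $a_1,a_2,a_3$, while $\partial_{s_j}^2\Theta\ne0$. At $s_j=s$ we also have
\[
\partial_{a_j}\Theta=(4+2\sigma)\,\partial_{a_j}|T|-2\sigma s\cos\beta_j.
\]
For an equilateral triangle, Heron's formula gives $\partial_{a_j}|T|=a_j/(2\sqrt3)$, and the Hessian of $|T|$ has eigenvalues $1/(2\sqrt3),-\sqrt3/2,-\sqrt3/2$. Thus $\partial_{a_j}\Theta=0$ when all the $\beta_j$ equal $\beta=\beta(\sigma)$. The Hessian of $\Theta$ in the $a_j$ then has the nonzero eigenvalues $\sigma\tan\beta+(2+\sigma)/\sqrt3$ and $\sigma\tan\beta-\sqrt3(2+\sigma)$. The critical value follows from $(4+2\sigma)|T|=6\sigma s^2\sin\beta\cos\beta$.
\end{proof}

For $r_0<r<r_1$, let $Q_r$ be the model given by (ii) with $\sigma=\sigma(r)$. By the last two lemmas, it is a nondegenerate critical point in all seven variables. In particular $(Q_r,\sigma(r))$ is normalized, and
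\begin{equation}\label{eq:lower}
\A(r)\ge E(r,\sigma(r)).
\end{equation}
For $r\ge r_2$ and a suitable position of $Q_r$, the support function of $K_r$ is $1+q_{Q_r}$.

\section{Proof of Theorem \ref{thm:width}: maximizers of constant width}\label{sec:width}

\subsection{The segment}

If $D(K)\le2$ and $h(K)\ge1/r$, then $|K|/r\le h(K)|K|\le P(K)\le2\pi$. Equality holds throughout exactly when $K$ has constant width $2$, is its own Cheeger set, and has $h(K)=1/r$. By \eqref{eq:KL}, this means that $K=L+rB$, where $L$ has constant width $2-2r$ and area $\pi r^2$.

By the Blaschke--Lebesgue theorem and Minkowski interpolation, the areas of the bodies of constant width $2-2r$ fill the interval $[2(\pi-\sqrt3)(1-r)^2,\pi(1-r)^2]$. So $\A(r)=2\pi r$ if and only if $r_1\le r\le1/2$. Since $E(r_1,1)=2\pi r_1$, assertion (i) follows from \eqref{eq:dictionary}. For $r=r_1$, the body $L$ must be a Reuleaux triangle, which gives (ii) for this value of $r$.

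\subsection{The analytic arc}

Let $r_2\le r<r_1$, $\sigma=\sigma(r)$ and $s=(1-r)/\sigma$, so that $\sqrt{1-r}\le\sigma<1$. Let $K$ be optimal. We must show that $|K|=E(r,\sigma)$ and that $K$ is congruent to $K_r$.

\medskip
\textbf{Step 1. The reference configuration.}
Let $T$ be the triangle of $Q_r$, and put $H_0=T-T$ and $W_0=Q_r-Q_r$. The measure $S_{W_0}$ equals $s\,d\theta$ on six disjoint arcs and vanishes on the six gaps between them, where $p_{W_0}=p_{H_0}$. Thus $s-p_{W_0}$ is the support function of a body $X_0\subset sB\ominus H_0$. The measure $S_{X_0}$ is carried by the gaps, where $p_{X_0}=s-p_{H_0}$, so in fact $X_0=sB\ominus H_0$. We have $|H_0|=6|T|$ and
\[
|X_0|=\pi s^2-sP(W_0)+|W_0|=\pi s^2-2sP(Q_r)+2|Q_r|+4|T|.
\]
With $C:=\pi+2\pi r^2/(1+\sigma)-\sigma\pi s^2$, Lemma \ref{lem:critical}(ii) therefore gives
\begin{equation}\label{eq:reference}
E(r,\sigma)=C+\sigma|X_0|+\tfrac23(1-\sigma)|H_0|.
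\end{equation}

\textbf{Step 2. The upper bound.}
Let $M=\frac12(K-K)\subset B$ and $Y=\sigma^{-1}M_{-r}\subset sB$. The set $Y$ has interior points, because $M_{-r}\supset\frac12(K_{-r}-K_{-r})$. For $t>0$, let $Q=tK_{-r}$ and $W=Q-Q$. Take $H$ and $G$ from Lemma \ref{lem:chakerian}, scaling with $t$. The even part of $p_K-2p_Q$ is $p_M-p_W$, so Lemma \ref{lem:dual} yields
\begin{align}
|K|&=V(p_K-2p_Q)+4V(K,Q)-4|Q|\notag\\
&\le V(p_M-p_W)+rP(W)+4r\sqrt{\pi|Q|}-4|Q|.\label{eq:even}
\end{align}
We now use the following four inequalities:
\begin{align*}
4r\sqrt{\pi|Q|}&\le2(1+\sigma)|Q|+2\pi r^2/(1+\sigma),\\
2|Q|=|W|-2V(Q,-Q)&\ge|W|-\tfrac23|H|&&\text{by Lemma \ref{lem:chakerian},}\\
2V(M,W)&\ge2\sigma V(Y,W)+rP(W)&&\text{since }M\supset\sigma Y+rB,\\
|M|&\le\pi-\sigma(\pi s^2-|Y|)&&\text{by Lemma \ref{lem:erosion} and }\sqrt{1-r}\le\sigma.
\end{align*}
Inserting them into \eqref{eq:even}, we get
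\begin{equation}\label{eq:upper}
|K|\le C+\sigma V(p_Y-p_W)+\tfrac23(1-\sigma)|H|.
\end{equation}
Choose the largest $t$ for which $P(W)\le P(Y)$ and $|H|\le|H_0|$. By \eqref{eq:lower}, \eqref{eq:reference} and \eqref{eq:upper}, we have $V(p_Y-p_W)\ge|X_0|>0$. Wirtinger's inequality then excludes $P(W)=P(Y)$, so $|H|=|H_0|$. Lemmas \ref{lem:wulff} and \ref{lem:hexagon} give
\[
V(p_Y-p_W)\le|Y\ominus W|\le|sB\ominus H|\le|X_0|.
\]
Hence $|K|=E(r,\sigma)$, and all the inequalities used to bound $|K|$ are equalities.

\medskip
\textbf{Step 3. Uniqueness.}
By the equality cases of Lemmas \ref{lem:erosion}, \ref{lem:hexagon} and \ref{lem:wulff}, we have $M=B$ and, after a rotation, $H=H_0$ and $s-p_W=p_{X_0}$. Thus $W=W_0$. Equality in \eqref{eq:even} gives $p_K=1+q_Q$ up to a linear function.

Translate $Q$ into $\frac12G$. Since $V(Q,-Q)=V(Q,\frac12G)$, the measure $S_Q$ is carried by $\{p_{-Q}=p_{G/2}\}$. Let $I$ be one of the six open arcs carrying $S_{W_0}=S_Q+S_{-Q}$. The edge normals of $G$ lie in the closed gaps, so $I$ is interior to the normal cone of a vertex of $\frac12G$. If $S_Q(I)>0$, then $-Q$ contains this vertex, and hence $S_{-Q}(I)=0$.

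It follows that $S_Q$ equals $s\,d\theta$ on one arc of each antipodal pair and vanishes on the other. Since its barycenter is $0$, the three charged arcs alternate with the uncharged ones. So $Q$ is a translate of $\pm Q_r$, and $K$ is congruent to $K_r$. This proves (ii).

\subsection{The loss of constant width}

Suppose that $r<r_2$ and that an optimal body $K$ has constant width. By the Blaschke--Lebesgue theorem, $r\ge|K|/P(K)\ge1-\sqrt3/\pi>2/5>r_0$. In Steps 1 and 2, the condition $r\ge r_2$ served only to prove that $|M|\le\pi-\sigma(\pi s^2-|Y|)$, and this is trivial for $M=B$. Hence $\A(r)=E(r,\sigma(r))$.

On the other hand, we now have $s>\sigma$, so $w_3=\frac23s^2(s-\sigma)>0$. By \eqref{eq:change}, inserting one short chord in $Q_r$ gives $\tilde F>E(r,\sigma(r))$. This contradicts \eqref{eq:competitor} and proves (iii). \qed

\section{Proof of Theorem \ref{thm:corners}: the accumulation of corners}\label{sec:corners}

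Write $\sigma_*=\sigma(r_2)=\sqrt{1-r_2}$, $\beta_*=\beta(\sigma_*)$, $Q_*=Q_{r_2}$ and $K_*=K_{r_2}$. The arcs of $Q_*$ have radius $\sigma_*$. At $r=r_2$ and $s=\sigma=\sigma_*$, formula \eqref{eq:w} gives
\begin{equation}\label{eq:base}
w_3=\partial_sw_3=0,\qquad\partial_\sigma w_3=-\tfrac43\sigma_*^2,\qquad w_5=\tfrac1{10}r_2\sigma_*^3>0.
\end{equation}

\subsection{Structure of the optimal bodies near the threshold}

Consider any sequence $r\to r_2$ and corresponding optimal bodies $K$. All the claims in this subsection hold far enough along the sequence. By Blaschke's selection theorem, the continuity of $h$ and $\A$, and Theorem \ref{thm:width}(ii), we may assume after isometries that $K\to K_*$. Then $M:=\frac12(K-K)\to B$ and $L:=K_{-r}\to L_*:=(K_*)_{-r_2}$. By Section \ref{sec:width}, $L_*$ is homothetic to $Q_*$. Comparing areas, we may write $L_*=(1+\sigma_*)Q_*$.

\medskip
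\textbf{Step 1. The three chains.}
The function $u=p_{K_*}-r_2-p_{L_*}\ge0$ is of class $C^1$ and vanishes on the three closed arcs supporting $S_{Q_*}$. We claim that it is positive elsewhere. Each complementary arc consists of three parts. On the two outer parts, $u''+u=1-r_2$ with zero Cauchy data at the endpoint, so $u>0$. On the middle part, $u''+u=\sigma_*^2-\sigma_*<0$, so $u$ is concave and therefore positive.

Fix open arcs $I_1,I_2,I_3$ containing these three closed arcs, such that the six arcs $\pm I_j$ are disjoint. Since $p_K-r-p_L$ vanishes on the support of $S_L$ and tends uniformly to $u$, this support lies in a fixed compact subset of $\bigcup I_j$.

Let $Q=tL$, where $t=\delta(p_M,L)/\Delta(L)$. As $(Q_*,\sigma_*)$ is normalized, $t\to1/(1+\sigma_*)$ and $Q\to Q_*$. By Lemma \ref{lem:odd}, up to a translation of $K$,
\begin{equation}\label{eq:opt}
F(p_M,Q)=\A(r),\qquad\delta(p_M,Q)=\Delta(Q),\qquad p_K=p_M+q_Q.
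\end{equation}
Each arc complementary to $\bigcup I_j$ lies in the normal cone of a single point of $Q$. These three points span a triangle $T$ and divide $\partial Q$ into three \emph{chains}. The edge normals of $T$ lie in the $I_j$, and $p_Q=p_T$ on the $-I_j$. Hence $V(Q,-Q)=V(Q,-T)=V(T,-T)=2|T|$, that is,
\begin{equation}\label{eq:Delta}
\Delta(Q)=4|T|-2|Q|.
\end{equation}

\textbf{Step 2. The body $M$ is a disc with disjoint caps removed.}
Let $\Omega=\{p_M<1\}$. By Lemma \ref{lem:odd}(i), $F(\cdot,Q)$ is stationary at $p_M$ under smooth even perturbations supported in $\Omega$. In view of \eqref{eq:opt}, this means that
\[
S_M=S_Q+S_{-Q}\quad\text{on }\Omega.
\]
The left side tends weakly to $d\theta$, and the right side to a measure bounded by $\sigma_*\,d\theta$, where $\sigma_*<1$. Hence the components of $\Omega$ have length $o(1)$, uniformly.

Let $\omega$ be a component. The corresponding part $\Gamma$ of $\partial M$ joins two points of $\partial B$ and otherwise lies in the interior of $B$. Its length is $S_M(\omega)>0$. Replacing $\omega$ by $-\omega$ if necessary, we thus have $\omega\subset I_j$ for some $j$. Then $S_Q=S_M$ on $\omega$, so $\partial Q$ contains a translate of $\Gamma$.

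Suppose that $\Gamma$ is not a segment. We construct a slightly longer convex arc $\Gamma'\subset B$ that has the same endpoints and encloses the same area.
\begin{itemize}
\item If $\Gamma$ is polygonal, move an interior vertex parallel to the line through its two neighbors.
\item Otherwise, write $\Gamma$ as the graph of a concave function $v(y)$ over its chord. The measure $v''$ has infinite support, so there is a bounded, compactly supported $\zeta$ such that $\zeta v''$ is nonzero and annihilates $1,y,y^2$. Then $\zeta v''=\eta''$, where $\eta$ has compact support and integral zero. Use the graphs of $v+\tau\eta$.
\end{itemize}
In both cases small movements in either direction are admissible, and the length is strictly convex in the parameter. So one of the two directions provides $\Gamma'$.

Replace $\Gamma$ by $\Gamma'$ in $\partial Q$, and $\pm\Gamma$ by $\pm\Gamma'$ in $\partial M$. We obtain convex bodies with $p_{Q'}=p_Q+\psi$ and $p_{M'}=p_M+\psi+\psi(\cdot+\pi)$, where $\psi$ vanishes outside $\omega$. Both areas are unchanged, and so is $\Delta$, by \eqref{eq:Delta}. Since $S_M=S_Q$ on $\omega$ and $S_{Q'}=0$ on $-\omega$,
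\[
V(M',Q')-V(M,Q)=2V(\psi,Q)+V(\psi)=|Q'|-|Q|=0.
\]
As $P(Q')>P(Q)$, the positive number $\delta$ decreases slightly. Thus $F(p_{M'},Q')>\A(r)$, a contradiction.

Consequently $M$ is obtained from $B$ by removing disjoint pairs of opposite caps, of half-angles $\varphi_i=o(1)$. Each pair corresponds to an edge of $Q$ of length $l_i=2\sin\varphi_i$, and $S_Q$ has no other mass in $\Omega$. We mark these edges. Then \eqref{eq:opt} and \eqref{eq:Delta} give $\tilde\delta=\tilde\Delta$ and $\tilde F=\A(r)$, so $Q$ maximizes $\tilde F$ among marked bodies. Note that the marked body $Q$ determines $M$, and hence $K$.

\medskip
\textbf{Step 3. The body $Q$ is a model.}
Let $P_j$ be the length of the $j$th chain and $a_j$ that of its chord. Summing over the marked edges of this chain, set
\[
b_j(s):=\frac{P_j-\sum l_i}{2s}+\sum\arcsin\frac{l_i}{2s}.
\]
Near $s=\sigma_*$, the function $2s\sin b_j(s)$ converges uniformly to the strictly increasing function $2s\sin(\sigma_*\beta_*/s)$, while $a_j\to2\sigma_*\sin\beta_*$. So there exist $s_j\to\sigma_*$ with $2s_j\sin b_j(s_j)=a_j$. Hence there is a model $Q'$ with radii $s_j$ that has the same triangle, chain lengths and marked lengths as $Q$.

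Attach to each marked edge of the $j$th chain of $Q$ an outward circular segment of radius $s_j$. These segments do not overlap, since $Q$ is convex. The chain becomes a curve with the same endpoints and length as the $j$th circular arc used to construct $Q'$. By the solution of Dido's problem, $|Q|\le|Q'|$, with equality only if these three curves are the circular arcs.

Both areas tend to $|Q_*|$. When the other data are fixed, the derivative of $\tilde F$ with respect to $|Q|$ is
\[
2r\sqrt{\pi/|Q|}\;\tilde\delta/\tilde\Delta-2\tilde\delta^2/\tilde\Delta^2=2\sigma_*+o(1)>0.
\]
Maximality forces $|Q|=|Q'|$, so $Q$ is itself a model with radii $s_j$. Define $\sigma$ by $(1+\sigma)^2|Q|=\pi r^2$. Then $(Q,\sigma)$ is normalized and $\sigma\to\sigma_*$.

\medskip
\textbf{Step 4. Each chain is an arc or consists of equal chords.}
Suppose that the $j$th chain contains a chord. Removing a chord cannot increase $\tilde F$, so \eqref{eq:change} gives $w_3\ge(w_5-o(1))\gamma_i^2$ for each chord of this chain. By \eqref{eq:base}, $\bar\gamma:=\sqrt{w_3/(2w_5)}$ is positive and tends to $0$, and $y_i:=\gamma_i/\bar\gamma\le2$. For $0\le y\le2$,
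\begin{equation}\label{eq:rescaled}
w(\bar\gamma y)=w_5\bar\gamma^5\bigl(y-y(y^2-1)^2+O(\bar\gamma^2y^7)\bigr),
\end{equation}
and this expansion can be differentiated twice.

Fix an integer $n\ge2$ and a chord. Since $\beta_j/\bar\gamma\to\infty$, we can group this chord with finitely many others and with a part $\bar\gamma y_0\ge0$ of the unused angle $\beta_j-\sum\gamma_i$, so that $Z:=y_0+\sum_{\rm group}y_i\in[n,n+2]$. Replace the group by $n$ chords of half-angle $\bar\gamma Z/n$. The positions of the chords along the arc do not affect $\tilde F$, so \eqref{eq:change} and \eqref{eq:rescaled} apply and give
\[
y_0+\sum_{\rm group}y_i(y_i^2-1)^2\le Z\bigl((Z/n)^2-1\bigr)^2+o(1)\le\frac{72}n+o(1).
\]
As $n$ is arbitrary, every $y_i$ is $o(1)$ or $1+o(1)$, uniformly. The second alternative does occur, since otherwise the left side would be $Z-o(1)$.

By \eqref{eq:identity}, $\partial\tilde F/\partial\gamma_i=w'(\gamma_i)$ at $Q$. The only constraint on the angles is $\sum\gamma_i\le\beta_j$. Hence all the $w'(\gamma_i)$ are equal, and they vanish if $\sum\gamma_i<\beta_j$. By \eqref{eq:rescaled}, $w'(\bar\gamma y)/(w_5\bar\gamma^4)$ converges in $C^1$ to $6y^2-5y^4$. This polynomial equals $0$ at $y=0$, equals $1$ at $y=1$, and has derivative $-8$ at $y=1$. It follows that all the $\gamma_i$ are equal and that $\sum\gamma_i=\beta_j$.

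Thus the $j$th chain consists of $k_j$ equal chords, where $k_j=\infty$ stands for a circular arc, and $k_j\to\infty$.

\subsection{Selection of the number of sides}

\textbf{Step 5. Reduction to three integers.}
For models of the kind just found, the contribution of the $j$th chain to $\sum w(\gamma_i)$ is
\[
k_j\,w(\beta_j/k_j)=w_3\beta_j^3\,\xi_j-w_5\beta_j^5\,\xi_j^2+\cdots,\qquad\xi_j:=k_j^{-2}.
\]
It extends analytically to all real $\xi_j$ near $0$. Put $\varepsilon=r_2-r$. By the implicit function theorem, for small $(\varepsilon,\xi)\in\mathbb R\times\mathbb R^3$ the function $\Theta$ has a unique critical point near $(Q_*,\sigma_*)$. The critical value $U(\varepsilon,\xi)$ is analytic, and symmetric in $\xi_1,\xi_2,\xi_3$.

By Lemma \ref{lem:critical}(i), $U\le\A(r)$ whenever $\xi$ comes from a triple $k=(k_1,k_2,k_3)$. Conversely, the pair $(Q,\sigma)$ obtained from an optimal body is normalized and maximizes $\tilde F$, so it is critical for $\Theta$ by \eqref{eq:identity}. Therefore, for a large fixed $k_0$ and all small $\varepsilon$,
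\begin{equation}\label{eq:max}
\A(r_2-\varepsilon)=\max_{k_0\le k_j\le\infty}U\bigl(\varepsilon,k_1^{-2},k_2^{-2},k_3^{-2}\bigr).
\end{equation}
Moreover, every optimal body has a maximizing triple, which determines it up to isometries.

We claim that, for some $\alpha,b,c>0$,
\begin{equation}\label{eq:taylor}
U(\varepsilon,\xi)=U(\varepsilon,0)+\alpha\varepsilon\sum_j\xi_j-b\sum_j\xi_j^2-c\Bigl(\sum_j\xi_j\Bigr)^2+O\bigl(|(\varepsilon,\xi)|^3\bigr).
\end{equation}
Indeed, with $\sigma=\sigma(r)$ and $s=(1-r)/\sigma$,
\[
\partial_{\xi_j}U(\varepsilon,0)=w_3\,\beta(\sigma)^3=\frac{2s^2\beta(\sigma)^3}{3\sigma}\,(1-r-\sigma^2).
\]
This vanishes at $\varepsilon=0$, and its derivative $\alpha$ with respect to $\varepsilon$ is positive there because $\sigma'(r_2)>0$. Next, let $z$ denote the seven variables. At the origin,
\[
U_{\xi\xi}=\Theta_{\xi\xi}-\Theta_{\xi z}\Theta_{zz}^{-1}\Theta_{z\xi}.
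\]
By \eqref{eq:base}, the only nonzero entry of $\Theta_{\xi_jz}$ is $\Theta_{\xi_j\sigma}=-\frac43\sigma_*^2\beta_*^3$. By Lemma \ref{lem:critical}(ii) and Schur's formula, the $\sigma\sigma$ entry of $\Theta_{zz}^{-1}$ is $1/\partial_\sigma^2E$. This proves \eqref{eq:taylor}, with
\[
b=\frac{r_2\sigma_*^3\beta_*^5}{10},\qquad c=\frac{8\sigma_*^4\beta_*^6}{9\,\partial_\sigma^2E(r_2,\sigma_*)}.
\]

\textbf{Step 6. The discrete problem.}
By \eqref{eq:taylor}, $U(\varepsilon,\cdot)$ is uniformly concave near $0$. It attains its maximum $\bar U(\varepsilon)$ at a point whose coordinates all equal $\bar\xi(\varepsilon)=\alpha\varepsilon/(2b+6c)+O(\varepsilon^2)$, and $\bar\xi$ is analytic. For $\varepsilon>0$ let $\lambda=\bar\xi(\varepsilon)^{-1/2}$, which increases to $\infty$ as $\varepsilon$ decreases to $0$.

The choice $k_j=\lfloor\lambda\rfloor$ gives $\bar U-U=O(\lambda^{-6})$. By uniform concavity, a maximizing triple in \eqref{eq:max} thus has $\xi_j-\bar\xi=O(\lambda^{-3})$, that is, $k_j=\lambda+O(1)$. For triples of this size, with $N=k_1+k_2+k_3$, Taylor's formula gives
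\begin{equation}\label{eq:discrete}
U=\bar U(\varepsilon)-\frac4{\lambda^6}\Bigl(b\sum_j(k_j-\lambda)^2+c(N-3\lambda)^2+o(1)\Bigr).
\end{equation}
If $k_i\ge k_j+2$, transferring one unit from $k_i$ to $k_j$ lowers the bracket by at least $2b-o(1)$. So the entries of a maximizing triple differ by at most $1$. Up to order, there is one such triple with a given sum $N$. Let $U_N(\varepsilon)$ be the corresponding value of $U$.

In passing from $N$ to $N+1$, one entry changes from $n=\lfloor N/3\rfloor$ to $n+1$. Since $\partial_\varepsilon\partial_{\xi_j}U(0,0)=\alpha$,
\begin{equation}\label{eq:jump}
(U_{N+1}-U_N)'(\varepsilon)=-\bigl(54\alpha+o(1)\bigr)N^{-3}\qquad\text{as }(\varepsilon,1/N)\to(0,0).
\end{equation}
In particular, for all large $N$, the difference $U_{N+1}-U_N$ is strictly decreasing on a fixed interval $[0,\varepsilon_*]$. By \eqref{eq:discrete}, it changes sign at a point $\varepsilon_N$ where
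\[
\lambda=\frac{b(2n+1)+c(2N+1)}{2b+6c}+o(1)=\frac N3+O(1).
\]
These values of $\lambda$ increase by at least $c/(b+3c)-o(1)$ when $N$ increases by one. Hence $(\varepsilon_N)$ is eventually strictly decreasing, and $\varepsilon_N\sim18(b+3c)\alpha^{-1}N^{-2}$.

For $\varepsilon_N<\varepsilon<\varepsilon_{N-1}$, the sequence $U_{N'}(\varepsilon)$, taken from a fixed large index on, is therefore strictly increasing up to $N'=N$ and strictly decreasing afterwards. So for large $N$,
\begin{equation}\label{eq:pieces}
\A(r_2-\varepsilon)=U_N(\varepsilon)\qquad\text{on }[\varepsilon_N,\varepsilon_{N-1}],
\end{equation}
and in the interior of this interval the maximizing triple is unique up to order.

\medskip
\textbf{Step 7. Conclusion.}
Let $\bar x_N:=2\A(r_2-\varepsilon_N)^{-1/2}$. For $\varepsilon_N<\varepsilon<\varepsilon_{N-1}$, the optimal body $K$ is unique up to isometries, and $K_{-r}$ is homothetic to the $N$-gon $Q$. Since $s_j<1$, we have $\varphi_i<\gamma_i$, so the $2N$ chords of $M$ are separated by arcs of $\partial B$. By \eqref{eq:opt}, the measure $S_K=S_M+S_Q-S_{-Q}$ consists of $N$ atoms and of $d\theta$ on $2N$ arcs. Dilating by $x/2$ gives (i).

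As $(\varepsilon,1/N)\to(0,0)$, the derivative $-U_N'(\varepsilon)$ tends to
\[
\partial_rE(r_2,\sigma_*)=\frac{4\pi r_2}{1+\sigma_*}+12\sigma_*\beta_*>0.
\]
Together with \eqref{eq:dictionary} and \eqref{eq:pieces}, this gives $\bar x_N-x_2\sim c_1N^{-2}$ for some $c_1>0$. It also shows that $r$, and hence $g$, is an analytic function of $x$ on $[\bar x_N,\bar x_{N-1}]$, which is (ii). On each of these intervals,
\[
g'(x)=-\frac2{x^2r}+\frac{16}{x^4r^2\A'(r)}.
\]
By \eqref{eq:jump}, $\A'(r)$ drops by $(54\alpha+o(1))N^{-3}$ when $x$ increases through $\bar x_N$. This proves (iii). \qed

\end{document}
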